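# On the Cost of Bayes-Optimal In-Context Learning for Categorical Data

Claude

*Autonomous unpublished manuscript*

## Abstract

For real-valued observations of a Gaussian process, attention layers that run functional gradient descent (GD) converge to the Bayes predictor. We determine the cost of reaching the Bayes predictor when the observations are categorical. We consider exchangeable contexts whose Gram matrix has bounded norm. Cost is the number $m$ of key and value bits per token, summed over layers, with kernel evaluations free. For every non-constant softmax embedding, the best excess cross-entropy is $m^{-1+o(1)}$ in the worst case over tasks.

The upper bound uses $O(\log m)$ blocks of cross-attention and kernel self-attention, random input features, and a feedforward readout. It is independent of the context length. The lower bound uses high-dimensional covariates and holds at every depth, with arbitrary feedforward layers. On the same covariates, real-valued observations allow excess squared loss $e^{-\Omega(\sqrt m)}$. We also give a task on which functional GD with isotropic attention stays bounded away from the Bayes loss at every depth.

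## 1. Introduction

Two explanations are commonly offered for in-context learning. One is that the forward pass of a Transformer runs gradient descent (von Oswald et al., 2023). The other is that it performs Bayesian inference, which is what minimizing the training loss would require (Müller et al., 2022).

For *real-valued* observations of a hidden Gaussian function, the two agree. Cheng et al. (2024, Proposition 2) prove that kernel attention running functional GD converges to the Bayes predictor as depth grows.

Wang et al. (2025) carry functional GD over to *categorical* observations. Their blocks pair self-attention with cross-attention over the token embeddings, and they argue that GD is a stationary point of the training loss. This leaves open whether such blocks can approach the minimum of that loss, and at what cost. We answer both questions for Gaussian-process tasks.

### 1.1 Summary of Contributions

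The results concern exchangeable contexts with bounded Gram norm, and the cache size $m$ defined in Section 2.3.

1. We show that the optimal worst-case excess loss is $m^{-1+o(1)}$, for every non-constant embedding (Theorem 1).

   (a) We attain this rate by running GD blocks on linearly coupled copies of the latent function. Depth and cache size do not depend on the context length, the covariate dimension or the number of categories (Section 3, Theorem 2).

   (b) We prove a lower bound of order $1/m$ for a linear kernel in high dimension. It allows any depth, bidirectional attention, positional encodings and unrestricted computation within each token (Theorem 3).

2. We compare this with functional GD.

   (a) For real-valued observations, GD reaches excess squared loss $\varepsilon$ with $m=O(\log^2(N/\varepsilon))$, where $N$ is the context length (Proposition 4).

   (b) For binary observations, there is a rotation-invariant task on which GD with isotropic attention has a fixed positive excess loss at every depth (Proposition 5).

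### 1.2 Related Work

The closest results concern Gaussian observations. Besides Cheng et al. (2024), Kang et al. (2026) construct attention layers that compute the posterior predictive mean and variance, and Young (2026) studies the depth needed for the mean. For classification, Bai et al. (2023), Dragutinović et al. (2025), and Zhang and Cao (2026) implement or analyze optimization of a point estimate. Our target is the exact posterior predictive under a non-conjugate likelihood.

The upper bound combines known sampling tools:

- coupling bounds for Langevin dynamics (Dalalyan, 2017);
- parallel Picard iteration (Shen and Lee, 2019; Anari et al., 2024);
- multilevel Monte Carlo (Giles, 2008; Giles et al., 2020);
- leave-one-out reweighting (Gelfand et al., 1992).

The usual Langevin error bounds grow with the dimension, which here is the context length. Chen et al. (2024) largely remove this growth for marginals under structural assumptions. Chen et al. (2026) show that it cannot be removed in general for arbitrary low-dimensional marginals. We need only the marginal at the query, which we control through exchangeability.

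Communication arguments for attention appear in Sanford et al. (2023). Our hard task adapts the two-party construction for four-cycles of Drucker et al. (2014). Lemma 5 below is a Gaussian form of the gap-Hamming bound (Chakrabarti and Regev, 2012; Vidick, 2012), and the adaptive conditioning follows Bolthausen (2014). The main new step shows that the exact categorical Bayes predictor contains a gap-Hamming problem.

## 2. Model Setup

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm.

### 2.1 Softmax model with a latent Gaussian function

Let $W_e$ have columns $w_1,\dots,w_C\in\mathbb R^{d'}$, and put $\omega=\max_c|w_c|$. Define
$$\Phi(u)=\log\sum_c e^{w_c\cdot u},\qquad \sigma_c(u)=e^{w_c\cdot u-\Phi(u)} .$$
Then $\nabla\Phi(u)=\sum_c\sigma_c(u)w_c$ and $0\preceq\nabla^2\Phi\preceq\omega^2I$.

A *task* consists of a context length $N$, an exchangeable law for $x_1,\dots,x_{N+1}\in\mathbb R^d$, and a kernel $\kappa(x,x')=\psi(x)\cdot\psi(x')$ with measurable $\psi:\mathbb R^d\to\ell^2$. The $d'$ coordinates of the latent function $f$ are independent centered Gaussian processes with kernel $\kappa$, independent of the covariates. Given $f$ and the covariates, the labels $y_i\sim\sigma(f(x_i))$ are independent.

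Let $K=(\kappa(x_i,x_j))_{i,j\le N+1}$. For $\Lambda\ge1$, let $\mathcal T_\Lambda$ be the class of tasks, with any $N$ and $d$, such that almost surely
$$\max_iK_{ii}\le1,\qquad\|K\|\le\Lambda .$$

The context is $\mathcal C=(x_1,\dots,x_{N+1},y_1,\dots,y_N)$, and the Bayes predictor is $p^*(c)=\mathbb P(y_{N+1}=c\mid\mathcal C)$. The cross-entropy of a predictor $q$ exceeds that of $p^*$ by
$$\mathcal E(q)=\mathbb E\,\mathrm{KL}(p^*\,\|\,q).$$

### 2.2 Functional GD

Let row $i$ of $F\in\mathbb R^{(N+1)\times d'}$ be an estimate of $f(x_i)$. Let $R(F)$ have rows $w_{y_i}-\nabla\Phi(F_i)$, with a zero row for an unlabeled token. A functional GD step is
$$F\leftarrow F+\alpha KR(F).\tag{1}$$
In the block of Wang et al. (2025), cross-attention over the embeddings computes $\nabla\Phi(F_i)$, and kernel self-attention multiplies by $K$.

### 2.3 Attention models and cache size

In an *attention model*, token $i$ starts in a state that is a function of its position, covariate and observed label. Layer $k$ has two steps.

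1. Each token computes a string of $m_k$ bits from its state. The string holds its keys and values for all heads.
2. Token $i$ updates its state, using that state and, for every $j$, the string of token $j$, the number $\kappa(x_i,x_j)$, and the coordinatewise product $x_i\odot x_j$.

The prediction is a function of the final state of the query. All these maps may be arbitrary measurable functions, and states may have any size and precision. The *cache size* is $m=\sum_km_k$.

This class contains every Transformer with finite-precision keys and values. It also provides the kernel, and all scores $x_i^\top Dx_j$ with diagonal $D$, at no cost. A radial basis function (RBF) head with diagonal scaling needs only one norm in its key. Feedforward (FF) layers and cross-attention over embeddings act within a token, so they are free.

## 3. Attention-Based Bayesian Inference

### 3.1 Data encoding

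Fix $Q=2^J\ge2$, and set
$$\beta=\Lambda\max(1,\omega^2),\qquad L=\lceil(1+\beta)\log Q\rceil .$$
A *chain of level* $\ell\in\{0,\dots,J\}$ has parameters
$$h=\frac{2^{-\ell}}{1+\beta},\qquad \rho=1-2^{-\ell},\qquad M=2^\ell L .$$
It keeps copies $F^0,\dots,F^M$ of the latent function, all initially zero.

The chain is *driven* by a matrix $\Omega_t$ of independent Brownian motions, with $d'$ rows and one column per coordinate of $\psi$. The input encoding of token $i$ includes row $i$ of matrices $Z^0,\dots,Z^M$, where
$$Z^j_i=\sqrt2\sum_{s<j}\rho^{j-1-s}\big(\Omega_{(s+1)h}-\Omega_{sh}\big)\psi(x_i).$$
For a linear kernel, this is a linear embedding of $x_i$.

The query receives a dummy label $c_0$, uniform on $\{1,\dots,C\}$, and is then treated like every other token. The Brownian paths and $c_0$ are drawn once and become fixed weights.

### 3.2 Attention blocks

Each of the $L$ blocks performs, simultaneously for all $j$,
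$$F^j\leftarrow Z^j+h\beta\sum_{s<j}\rho^{j-1-s}\Big(F^s+\beta^{-1}K\widehat R(F^s)\Big).\tag{2}$$
Here $\widehat R$ rounds each row of $R$ to a fixed grid, with error at most $1/Q$. Thus a block applies the GD step (1) to every copy, followed by a fixed linear map within each token. The *output* of the chain is the query row of $F^M$.

### 3.3 Feedforward element

For each $\ell$, take $Q2^{-\ell}$ independent paths $\Omega$. Path $s$ drives a level-$\ell$ chain with output $o_{\ell,s}$. For $\ell\ge1$, it also drives a level-$(\ell-1)$ chain with output $o'_{\ell,s}$.

Let $\tau=\gamma_0\sqrt{\log Q}$ for a large constant $\gamma_0=\gamma_0(\omega,d')$, and let
$$\Gamma=2e^{2\omega\tau},\qquad g_c(u)=\min\{e^{(w_c-w_{c_0})\cdot u},\Gamma\}.$$
The readout computes
$$\hat\mu_c=\frac1Q\sum_sg_c(o_{0,s})+\sum_{\ell=1}^J\frac{2^\ell}Q\sum_s\big[g_c(o_{\ell,s})-g_c(o'_{\ell,s})\big].\tag{3}$$
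It clips these numbers to $[\Gamma^{-2},\Gamma^2]$ and normalizes them to obtain $q$.

## 4. Theoretical Analysis

Let $\mathcal E_\Lambda(m)$ be the supremum, over tasks in $\mathcal T_\Lambda$, of the infimum of $\mathcal E(q)$ over attention models of cache size at most $m$. The model may depend on the task.

**Theorem 1.** *Suppose $W_e$ has two distinct columns. There are $\gamma,\gamma'>0$, depending only on $W_e$, such that for all $\Lambda\ge1$ and $m\ge2$,*
$$\frac{\gamma}{m}\;\le\;\mathcal E_\Lambda(m)\;\le\;\frac{\Lambda^4e^{\gamma'\sqrt{\log m}}}{m}.$$

The two sides come from the following results.

**Theorem 2.** *On every task in $\mathcal T_\Lambda$, the model of Section 3 has $O(\Lambda\log Q)$ blocks and cache size $O(\Lambda^2Q\log^4Q)$. Its excess loss, averaged over the draw of the weights, is at most $\Lambda^2e^{O(\sqrt{\log Q})}/Q$. The constants depend only on $\omega$ and $d'$.*

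**Theorem 3.** *Suppose $W_e$ has two distinct columns. There are $\gamma_1,\gamma_2>0$, depending only on $W_e$, with the following property. For all $m\ge1$ and $N\ge\gamma_1m$, there is a task in $\mathcal T_1$, with context length $N$, a linear kernel and $d=O(N)$, on which every attention model of cache size $m$ satisfies*
$$\mathbb E\max_c\big(q(c)-p^*(c)\big)^2\ge\gamma_2/m .$$

*Proof of Theorem 1.* The lower bound follows from Theorem 3 and Pinsker's inequality. For the upper bound, use Theorem 2 with $Q$ a power of two of order $m/(\Lambda^2\log^4m)$, and fix a draw of the weights that is at least as good as the average. If no $Q\ge2$ fits, the uniform prediction suffices, since its excess loss is at most $2\omega\sqrt{d'}$. ∎

Four points help to interpret these theorems.

**1. Real-valued data are much cheaper.**

**Proposition 4.** *In a task from $\mathcal T_\Lambda$, take $d'=1$ and replace the labels by $f(x_i)$ plus independent standard Gaussian noise. For $\varepsilon\le1/2$, regularized functional GD attains excess squared loss at most $\varepsilon$ with cache size $O(\Lambda\log^2(N/\varepsilon))$.*

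This is the known convergence result with the bits counted. On the covariates of Theorem 3 with $N=\lceil\gamma_1m\rceil$, it gives excess loss $e^{-\Omega(\sqrt m)}$. Theorem 3 also bounds squared error, so the separation is due to the likelihood. Under a softmax likelihood, posterior means depend on posterior covariances. These depend on cycles in the Gram matrix, which are costly to evaluate by attention.

**2. Depth alone does not make GD Bayes-optimal.** Call a model *isotropic* if its initial states depend only on the observed labels, and each update of token $i$ depends only on its state and the multiset of pairs (state of $j$, $x_i\cdot x_j$). There is no limit on cache size. For covariates of equal norm, this includes GD from $F=0$ with any embeddings, step sizes and FF layers. The attention may be linear, RBF or softmax, at any temperature.

**Proposition 5.** *For binary labels with embeddings $\pm\frac12$, there are $\delta>0$ and a task in $\mathcal T_1$, with $N=6$ and rotation-invariant covariates of equal norm, on which every isotropic model has excess loss at least $\delta$.*

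**3. A role for the FF element.** Wang et al. (2025) observe that appending an FF element improves their GD language model. In our construction this element has a specific job: it averages over the posterior and removes the effect of the dummy label.

**4. Scope.** Theorem 2 concerns the existence of weights and makes no claim about training. It uses unnormalized kernel attention and exchangeability. Theorem 3 is a worst-case result, and particular tasks can be easier. It covers a non-diagonal score $x_i^\top Bx_j$ only when the corresponding keys are counted in $m$.

## 5. Conclusions

Functional GD and Bayesian inference agree for Gaussian observations and can differ for categorical ones. On exchangeable Gaussian-process tasks with bounded Gram norm, coupled GD blocks still approach the Bayes predictor in logarithmic depth. Excess loss $\varepsilon$ then requires a cache of size $\varepsilon^{-1+o(1)}$ in the worst case. It remains open whether training finds such weights, and what the rate is for non-exchangeable sequences such as text.

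# APPENDIX

## A. Summary of Content

- **Section B:** proof of Theorem 2.
- **Section C:** proof of Theorem 3.
- **Section D:** proofs of Propositions 4 and 5.

Notation introduced within a section is local to it.

## B. Proof of Theorem 2

Put $n=N+1$. There are at most $4(J+1)QL$ copies of the latent function. For each copy, a token publishes one row of $\widehat R$ per block. Rows of $R$ have norm at most $2\omega$, so this takes $O(\log Q)$ bits. The bounds on depth and cache size follow.

### B.1 Accuracy when the query has its true label

**Lemma 1.** *Suppose all $n$ tokens carry their true labels. Let $o_\ell$ be the output of a level-$\ell$ chain, with all levels driven by one path. These outputs can be coupled to a variable $\bar f$, whose conditional law given the covariates and all labels is the posterior of $f(x_n)$, so that*
$$\mathbb E|o_\ell-\bar f|^2=O(\Lambda^22^{-\ell}),\qquad 0\le\ell\le J .$$

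*Proof.* Write the latent values as $K^{1/2}u$, with $u\in\mathbb R^{n\times d'}$ standard Gaussian. The posterior density of $u$ is proportional to $e^{-|u|^2/2-V(u)}$, where
$$\nabla V(u)=-K^{1/2}R(K^{1/2}u),\qquad0\preceq\nabla^2V\preceq\beta I,\qquad|\nabla V|\le2\sqrt{\beta n}.$$

Given the covariates, the matrix with rows $\Omega_t\psi(x_i)$ has the law of $K^{1/2}B_t$, for a standard Brownian motion $B_t$. We use this representation. Let $\bar u_t$ solve
$$d\bar u_t=-(\bar u_t+\nabla V(\bar u_t))\,dt+\sqrt2\,dB_t,$$
starting from a posterior sample independent of $B$. This process is stationary. After averaging over the labels, each $\bar u_t$ is standard Gaussian. Hence, for $s\le h$,
$$\|\bar u_{t+s}-\bar u_t\|_{L^2}\le s\big(\sqrt{nd'}+2\sqrt{\beta n}\big)+\sqrt{2snd'}\le5\sqrt{hnd'} .$$

*Discretization.* Let $u^0=0$ and
$$u^{j+1}=u^j-h(u^j+\nabla V(u^j))+\sqrt2\,\Delta B_j,\qquad \Delta B_j=B_{(j+1)h}-B_{jh}.$$
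The deterministic part of this step is $(1-h)$-Lipschitz. So $e_j=\|u^j-\bar u_{jh}\|_{L^2}$ satisfies
$$e_{j+1}\le(1-h)e_j+5(1+\beta)h\sqrt{hnd'},$$
and therefore
$$e_j\le\sqrt{nd'}\big(e^{-jh}+5\sqrt{1+\beta}\,2^{-\ell/2}\big).\tag{4}$$
Note that $e^{-Mh}\le1/Q$.

*The blocks.* Since $\rho+h\beta=1-h$, the recursion unrolls to
$$u^j=\sum_{s<j}\rho^{j-1-s}\Big[h\beta\big(u^s-\beta^{-1}\nabla V(u^s)\big)+\sqrt2\,\Delta B_s\Big].$$
With $F^j=K^{1/2}U^j$, update (2) is fixed-point iteration for this system, apart from rounding. The map $u\mapsto u-\beta^{-1}\nabla V(u)$ is 1-Lipschitz, and $h\beta\sum_{k\ge0}\rho^k=\theta$, where $\theta=\beta/(1+\beta)$.

Let $\delta_k=\max_j\|U^j-u^j\|_{L^2}$ after $k$ blocks. Then
$$\delta_{k+1}\le\theta\Big(\delta_k+\frac{\sqrt{\Lambda n}}{\beta Q}\Big).$$
By (4), $\delta_0=O(\sqrt{\Lambda n})$. Since $\theta^L\le1/Q$, we get $\delta_L=O(\sqrt{\Lambda n}/Q)$. Combining this with (4),
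$$\mathbb E\,|F^M-K^{1/2}\bar u_{Mh}|^2=O(n\Lambda^22^{-\ell}).$$

*Exchangeability.* Permuting the tokens, together with the rows of $B$ and $\bar u_0$, preserves the joint law and permutes the rows of this difference. So each row contributes exactly a $1/n$ fraction of the expectation. Take $\bar f$ to be row $n$ of $K^{1/2}\bar u_{Mh}$, noting that $Mh$ does not depend on $\ell$. ∎

### B.2 The dummy label

Write $f_n=f(x_n)$. Since $K_{nn}\le1$, we can choose $\gamma_0$ so that
$$\mathbb E\big[e^{2\omega|f_n|}\mathbf 1_{|f_n|>\tau}\big]\le Q^{-4}.$$
Let $H$ be the event that the corresponding conditional expectation given $\mathcal C$ is at most $Q^{-2}$. Then $\mathbb P(H^c)\le Q^{-2}$. Since $e^{-2\omega|u|}\le C\sigma_c(u)\le e^{2\omega|u|}$, on $H$ we have
$$\Gamma^{-1}\le Cp^*(c)\le\Gamma\qquad\text{for all }c.\tag{5}$$

The law of $(\mathcal C,c_0)$ has density $1/(Cp^*(c_0))$ with respect to the law of $(\mathcal C,y_n)$. By (5), Lemma 1 therefore holds for the dummy label, restricted to $H$, with an extra factor $\Gamma$.

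Now $\bar f$ follows the posterior in which the query has label $c_0$. Bayes' rule gives
$$\mathbb E\big[e^{(w_c-w_{c_0})\cdot\bar f}\mid\mathcal C,c_0\big]=\frac{p^*(c)}{p^*(c_0)}=:\mu_c .$$
On $H$, replacing the exponential by $g_c$ changes this expectation by at most
$$\frac{\mathbb E[\sigma_c(f_n)\mathbf 1_{|f_n|>\tau}\mid\mathcal C]}{p^*(c_0)}\le\Gamma Q^{-2}.$$

### B.3 The readout

The function $g_c$ is bounded by $\Gamma$ and is $2\omega\Gamma$-Lipschitz. Given $(\mathcal C,c_0)$, the summands of (3) are independent, and their means telescope to the mean of $g_c(o_J)$. Taking expectations on $H$:

- the squared bias is $O(\Gamma^3\Lambda^2/Q)$;
- level $0$ contributes variance at most $\Gamma^2/Q$;
- level $\ell\ge1$ contributes variance $(2^\ell/Q)\cdot O(\Gamma^3\Lambda^22^{-\ell})$.

Hence
$$\mathbb E\big[\mathbf 1_H(\hat\mu_c-\mu_c)^2\big]=O(\Gamma^3\Lambda^2J/Q).$$
By (5), clipping does not increase this error. Let $\hat\mu_c$ now denote the clipped value, and put $t_c=\hat\mu_c/\mu_c$. On $H$,
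$$\begin{aligned}\mathrm{KL}(p^*\|q)&=\log\sum_cp^*(c)t_c-\sum_cp^*(c)\log t_c\\&\le\sum_cp^*(c)\frac{(t_c-1)^2}{t_c}\le\frac{\Gamma^5}C\sum_c(\hat\mu_c-\mu_c)^2 .\end{aligned}$$

On $H^c$, we use $q(c)\ge\Gamma^{-4}/C$ and convexity to get
$$\mathrm{KL}(p^*\|q)\le4\log\Gamma+2\omega\,\mathbb E[|f_n|\mid\mathcal C].$$
By Cauchy–Schwarz, this contributes $O(\log\Gamma/Q)$. The total is $O(\Gamma^8\Lambda^2J/Q)$, as claimed. ∎

## C. Proof of Theorem 3

Only the component of $f$ in the span of the differences $w_c-w_{c'}$ affects the labels. We project onto that span, so that $d'\ge1$ and $\nabla^2\Phi\succ0$.

The task will hide two independent random matrices in two groups of tokens. We show that a weighted inner product of these matrices affects $p^*$ at order $n^{-1/2}$, and that estimating it requires order $n^2$ bits.

### C.1 A nonzero third cumulant

Consider a single *site*, with independent $g,a,b\sim\mathcal N(0,I_{d'})$. It has $r$ *A-labels* drawn from $\sigma(\sqrt v(g+a))$ and $r$ *B-labels* drawn from $\sigma(\sqrt v(g+b))$. For a full label vector $y$, define
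$$\bar\Sigma=\mathbb E\operatorname{Cov}(a,b\mid y),\qquad\xi(y)=\mathbb E\big[\bar a\,(\bar a^\top\bar\Sigma\,\bar b)\mid y\big].$$
A bar on a random variable denotes centering at its posterior mean.

**Lemma 2.** *There are $r\ge1$, $v\in(0,\frac1{4r}]$, a category $c_*$, a full label vector $y$, and a label vector $y^\circ$ with one A-label missing, such that*
$$\operatorname{Cov}\big(\sigma_{c_*}(\sqrt v(g+a)),\ \xi(y)\cdot a\ \big|\ y^\circ\big)\ne0 .$$

*Proof.* We first find $y$ with $\xi(y)\ne0$. Take $v=1$, and put $f=g+a$ and $f'=g+b$. Then
$$a=\tfrac13(2f-f')-\zeta,\qquad b=\tfrac13(2f'-f)-\zeta,$$
where $\zeta\sim\mathcal N(0,I/3)$ is independent of $f$, $f'$ and the labels. An infinite sequence of labels determines $f$ and $f'$. So $\bar\Sigma\to I/3$ as $r\to\infty$, by martingale convergence.

Let $\Phi^*$ be the Legendre transform of $\Phi$. Its gradient maps the interior of the convex hull of the embeddings onto $\mathbb R^{d'}$. That domain is bounded and convex, so the positive definite Hessian of $\Phi^*$ has unbounded trace $\Delta\Phi^*$. Hence $\nabla\Delta\Phi^*(\theta)\neq0$ at some interior point $\theta$ that is a rational convex combination of embeddings.

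Let $r\to\infty$ through multiples of a common denominator. Choose $y$ so that both groups of labels have mean embedding $\theta$. The posterior of $(f,f')$ is a fixed Gaussian density times
$$\exp\big(r[\theta\cdot f-\Phi(f)+\theta\cdot f'-\Phi(f')]\big).$$

Let $\nabla\Phi(f_0)=\theta$ and $H=\nabla^2\Phi(f_0)$. Put $z=\sqrt r(f-f_0)$ and $z'=\sqrt r(f'-f_0)$. By Laplace's method, each moment of $(z,z')$ agrees up to $O(1/r)$ with that of the density of $\mathcal N(0,H^{-1})^{\otimes2}$ multiplied by
$$1+r^{-1/2}\Big(\text{linear term}-\tfrac16\nabla^3\Phi(f_0)[z,z,z]-\tfrac16\nabla^3\Phi(f_0)[z',z',z']\Big).$$
The linear term does not affect third cumulants at this order. After multiplication by $r^2$, the mixed third cumulants of $f$ and $f'$ therefore tend to zero, and the unmixed ones tend to
$$-\nabla^3\Phi(f_0)[H^{-1}\cdot,H^{-1}\cdot,H^{-1}\cdot]=\nabla^3\Phi^*(\theta).$$
By multilinearity,
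$$r^2\xi(y)\to\frac13\cdot\frac{-4+2}{27}\,\nabla\Delta\Phi^*(\theta)\ne0 .$$

Fix $r$ and $y$ with $\xi(y)\ne0$. The vector $\xi(y)$ is real-analytic in $v>0$, as one sees by changing variables to $\sqrt v(g,a,b)$. So it is nonzero at some $v\le1/(4r)$. Fix this $v$, and call the vector $\xi$.

The covariance in the lemma, for a category $c$, equals
$$\mathbb P(c\mid y^\circ)\big(\mathbb E[\xi\cdot a\mid y^\circ,c]-\mathbb E[\xi\cdot a\mid y^\circ]\big).$$
Suppose it vanishes for all $c$ and $y^\circ$. Then the posterior mean of $\xi\cdot a$ does not depend on the last A-label, and by symmetry it depends on none of them. It is thus zero, because $a$ is independent of the B-labels. But for an A-label $y_1$, Gaussian integration by parts gives
$$\mathbb E[(\xi\cdot a)(\xi\cdot w_{y_1})]=\sqrt v\,\mathbb E\big[\xi^\top\nabla^2\Phi(\sqrt v(g+a))\,\xi\big]>0,$$
a contradiction. ∎

Fix $r$, $v$ and $c_*$ from now on. Implied constants depend only on $W_e$.

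### C.2 The task

Let $n$ be large, let $0<t\le1/(8d')$, and put $\lambda=t/(2\sqrt n)$. Equip the symmetric $n\times n$ matrices with the Frobenius inner product, and let
$$\mathcal G=\{A:\|A\|<3\sqrt n\}.$$
Draw a symmetric matrix $A$ and $a\in\mathbb R^{n\times d'}$ with joint density proportional to
$$\mathbf 1_{\mathcal G}(A)\exp\big(-\tfrac12|A|^2-\tfrac12|a|^2+\lambda\operatorname{tr}(a^\top Aa)\big).$$
Given $A$, the columns of $a$ are independent $\mathcal N(0,J_A^{-1})$, where $J_A=I-2\lambda A\succeq I/2$. Let $(B,b)$ be an independent copy of $(A,a)$, and let $g\in\mathbb R^{n\times d'}$ be an independent standard Gaussian matrix.

Site $i\in\{1,\dots,n\}$ has $r$ A-tokens and $r$ B-tokens, with respective covariates
$$\sqrt v\,(e_i,\,J_A^{-1/2}e_i,\,0),\qquad\sqrt v\,(e_i,\,0,\,J_B^{-1/2}e_i)\qquad\text{in }\mathbb R^{3n}.$$
Their latent values are $\sqrt v(g_i+a_i)$ and $\sqrt v(g_i+b_i)$. These have exactly the Gaussian law specified by the linear kernel, and $\|K\|\le4rv\le1$.

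For $N+1\ge2rn$, take $\lfloor(N+1)/(2rn)\rfloor$ independent copies of this construction on disjoint coordinates. Pad with tokens having $x=0$, and order all tokens uniformly at random. This is a task in $\mathcal T_1$.

With probability at least $1/2$, the query belongs to a copy. Condition on such an ordering and on all data outside that copy, which do not affect $p^*$. By symmetry, we may assume that the query is an A-token at site $n$.

Write $\langle\cdot\rangle$ for the posterior of $(g,a,b)$ given the context. The symbols $\operatorname{Cov}$ and $\operatorname{sd}$ will refer to this posterior, and $g^*,a^*,b^*$ will denote the true latents. The quantity to be estimated is
$$p=p^*(c_*)=\langle\varphi\rangle,\qquad\varphi=\sigma_{c_*}(\sqrt v(g_n+a_n)).$$

### C.3 Posterior estimates

To define everything outside $\mathcal G$, set $J_A=I-t\chi(A/\sqrt n)$. Here $\chi$ is smooth and compactly supported, with $|\chi|\le4$ and $\chi(x)=x$ on $[-3,3]$. Then $J_A\succeq I/2$ always.

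The negative log-density of the posterior has Hessian at least $I/2$. The inequality of Brascamp and Lieb (1976) therefore gives
$$\operatorname{sd}(\phi)^2\le2\langle|\nabla\phi|^2\rangle.\tag{6}$$
For the vector $z$ of all latent coordinates, and any matrix $M$, it follows that
$$\operatorname{Cov}(z)\preceq2I,\qquad\operatorname{sd}(\bar z^\top M\bar z)=O(|M|),\qquad\langle|z|^2\rangle=O(n).\tag{7}$$
The last bound also uses that the gradient of the log-density has mean zero, and that the gradient of the log-likelihood has norm $O(\sqrt n)$.

Let $\mathbb P$ be the law above. Let $\mathbb P'$ give the same law to the true latents and labels, but set
$$A=\lambda a^*a^{*\top}+\Xi,\qquad B=\lambda b^*b^{*\top}+\Xi',$$
with independent standard Gaussian symmetric matrices $\Xi,\Xi'$.

Given the latents, $\mathbb P$ is $\mathbb P'$ conditioned on $A,B\in\mathcal G$. Except with probability $e^{-\Omega(n)}$, we have $|a^*|^2,|b^*|^2\le4nd'$ and $\|\Xi\|,\|\Xi'\|\le2\sqrt n$, which imply $A,B\in\mathcal G$. So the two laws are at total variation distance $e^{-\Omega(n)}$.

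All posterior moments used below, and their first two derivatives in $(A,B)$, are bounded everywhere by a polynomial in $n$. We may thus switch between the two laws, and use derivative formulas valid on $\mathcal G$, at an additive cost $e^{-\Omega(n)}$ in expectations. We omit these terms and work under $\mathbb P'$ unless stated otherwise.

### C.4 Revealing a few directions

Let $\mathcal F_0$ be generated by the true latents and labels, and let $E_1=\operatorname{span}(e_n)$. For $k\ge1$:

- obtain $\mathcal F_k$ from $\mathcal F_{k-1}$ by revealing $Au$ and $Bu$ for all $u\in E_k$;
- obtain $E_{k+1}$ by adding to $E_k$ the columns of $\mathbb E[\langle a\rangle\mid\mathcal F_k]$ and $\mathbb E[\langle b\rangle\mid\mathcal F_k]$.

Let $P_k$ project onto $E_k^\perp$. The space $E_k$ is $\mathcal F_{k-1}$-measurable. By induction, given $\mathcal F_k$, the matrices $P_k\Xi P_k$ and $P_k\Xi'P_k$ are independent standard Gaussian symmetric matrices on $E_k^\perp$. The rest of $A$ and $B$ is determined.

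**Lemma 3.** *For some $k=O(\log n)$, with $\mathcal F=\mathcal F_k$ and $P=P_k$,*
$$\mathbb E\big[|P\langle a\rangle|^2+|P\langle b\rangle|^2\big]\le2,\qquad\mathbb E\operatorname{Var}(p\mid\mathcal F)=O(1/n).$$

*Proof.* Let $\epsilon_k$ be the first expectation, with $P_k$ in place of $P$. For a fixed function $\phi$ of the latents,
$$P_k(\nabla_A\langle\phi\rangle)P_k=\lambda\operatorname{Cov}(\phi,\,P_kaa^\top P_k).$$
For symmetric $M$ with $|M|=1$, (6) and (7) give
$$\operatorname{sd}\big(\operatorname{tr}(a^\top P_kMP_ka)\big)^2\le8\langle|MP_ka|^2\rangle\le8\big(2d'+|P_k\langle a\rangle|^2\big).$$
The same holds for $B$. If $\operatorname{sd}(\phi)^2\le2$, then Cauchy–Schwarz and the Gaussian Poincaré inequality yield
$$\mathbb E\operatorname{Var}(\langle\phi\rangle\mid\mathcal F_k)\le16\lambda^2(4d'+\epsilon_k).\tag{8}$$

Sum (8) over the $2nd'$ coordinates of $a$ and $b$. Since $P_{k+1}$ annihilates their conditional means,
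$$\epsilon_{k+1}\le8d't^2(4d'+\epsilon_k)\le1+\epsilon_k/8 .$$
As $\epsilon_1=O(n)$, we have $\epsilon_k\le2$ for some $k=O(\log n)$. Now apply (8) to $\varphi$. ∎

### C.5 The inner product inside the Bayes predictor

Let $X=P\Xi P$ and $Y=P\Xi'P$.

**Lemma 4.** *For a sufficiently small constant $t$, there is $\gamma_3>0$ such that the following holds for all large $n$. There is an $\mathcal F$-measurable diagonal matrix $S$, with $\|S\|\le1$, for which $T=\operatorname{tr}(XSY)$ satisfies*
$$\mathbb E[pT]\ge\gamma_3\sqrt n .$$

*Proof.* A dot between matrices denotes the Frobenius inner product. Let $S=\operatorname{diag}(s_i)$, to be chosen in Step 3.

*Step 1: integration by parts in $X$ and $Y$.* Put $\tilde a=Pa$ and $\tilde b=Pb$, and let $C_a=\langle\tilde a\tilde a^\top\rangle$ and $C_b=\langle\tilde b\tilde b^\top\rangle$. Second derivatives of $\langle\varphi\rangle$ in $A$ and $B$ are third posterior cumulants. Gaussian integration by parts, given $\mathcal F$, thus yields
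$$\mathbb E[pT]=\lambda^2\,\mathbb E\Big\langle\bar\varphi\,\operatorname{tr}\big[(\tilde a\tilde a^\top-C_a)S(\tilde b\tilde b^\top-C_b)\big]\Big\rangle .$$

Expand the trace. The constant term contributes zero. The term linear in $C_a$ contributes $O(\|C_a\|\sqrt n)$, by (6) and (7). Since $\|C_a\|\le2d'+|P\langle a\rangle|^2$, its expectation is $O(\sqrt n)$ by Lemma 3. The same holds for $C_b$.

The remaining term is $\operatorname{Cov}(\varphi,U\cdot V)$, where $U=\tilde a^\top S\tilde b$ and $V=\tilde a^\top\tilde b$. Both matrices have posterior mean $O(n)$ and standard deviation $O(\sqrt n)$. As $|\bar\varphi|\le1$,
$$\operatorname{Cov}(\varphi,U\cdot V)=\langle V\rangle\cdot\operatorname{Cov}(\varphi,U)+\langle U\rangle\cdot\operatorname{Cov}(\varphi,V)+O(n).\tag{9}$$

*Step 2: removing the projection.* Let $U^\circ=\bar a^\top S\bar b$ and $V^\circ=\bar a^\top\bar b$. Then
$$U-U^\circ=\bar a^\top(PSP-S)\bar b+\langle a\rangle^\top PSP\,\bar b+\bar a^\top PSP\langle b\rangle+\langle a\rangle^\top PSP\langle b\rangle .$$
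The matrix $PSP-S$ has rank $O(\log n)$ and norm at most $2$. With $D=\sqrt{\log n}+|P\langle a\rangle|+|P\langle b\rangle|$, (7) gives
$$\operatorname{sd}(U-U^\circ)=O(D),\qquad|\langle U-U^\circ\rangle|=O(D^2),$$
and likewise for $V$. Replacing $U,V$ by $U^\circ,V^\circ$ on the right of (9) therefore costs $O(nD+\sqrt nD^2)$. This has expectation $O(n\sqrt{\log n})$.

Define the $d'\times d'$ matrices
$$\Sigma_i=\langle\bar a_i\bar b_i^\top\rangle,\qquad\Theta_i=\langle\bar\varphi\,\bar a_i\bar b_i^\top\rangle .$$
Their sums over $i$ are $\Sigma_+=\langle V^\circ\rangle$ and $\Theta_+=\operatorname{Cov}(\varphi,V^\circ)$. We have shown
$$\mathbb E[pT]=\lambda^2\Big(\sum_i\mathbb E[s_iG_i]+O(n\sqrt{\log n})\Big),\qquad G_i=\Sigma_+\cdot\Theta_i+\Sigma_i\cdot\Theta_+ .\tag{10}$$
Note that $G_i$ does not involve $P$.

*Step 3: integration by parts in the query row.* Take $s_n=0$ and $s_i=\eta_i\tanh(\Xi_{ni})$ for $i<n$, where $\eta_i\in\{-1,0,1\}$ depends only on the labels. These are $\mathcal F$-measurable, since $e_n\in E_1$.

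The entry $\Xi_{ni}$ is $\mathcal N(0,\frac12)$. Its coefficient in the posterior log-density is $2\lambda h_i$, where $h_i=a_n\cdot a_i$. Let $\partial_i$ denote the derivative at $\epsilon=0$ when the posterior is tilted by $e^{\epsilon h_i}$. Then
$$\mathbb E[s_iG_i]=\lambda\,\mathbb E\big[\eta_i\operatorname{sech}^2(\Xi_{ni})\,\partial_iG_i\big].\tag{11}$$

Differentiation gives
$$\partial_i\Sigma_i=\operatorname{Cov}(h_i,\bar a_i\bar b_i^\top),\qquad\partial_i\Sigma_+=\operatorname{Cov}(h_i,V^\circ),$$
$$\partial_i\Theta_+=\operatorname{Cov}(\bar\varphi\bar h_i,V^\circ)-\operatorname{Cov}(\varphi,a)^\top\operatorname{Cov}(h_i,b)-\operatorname{Cov}(h_i,a)^\top\operatorname{Cov}(\varphi,b).$$
By (7), the first is $O(\operatorname{sd}(h_i))$ and the other two are $O(\sqrt n\operatorname{sd}(h_i))$. Also $\Sigma_i,\Theta_i=O(1)$ and $\Theta_+=O(\sqrt n)$.

Under $\mathbb P$, a posterior sample has the same joint law with $(A,B)$ as the true latents. Thus (6) gives
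$$\mathbb E\operatorname{sd}(h_i)^2\le2\,\mathbb E\langle|a_n|^2+|a_i|^2\rangle=O(1).$$
By the product rule,
$$\partial_iG_i=\Sigma_+\cdot\partial_i\Theta_i+O(\sqrt n)\qquad\text{in }L^1.\tag{12}$$

*Step 4: comparison with independent sites.* Let $\langle\cdot\rangle_0$ be the posterior for the same labels with $t=0$. We claim that, for a fixed polynomially bounded function $\phi$ of two sites and each fixed $k\ge1$,
$$\|\langle\phi\rangle-\langle\phi\rangle_0\|_{L^k(\mathbb P)}=O(t),\tag{13}$$
uniformly in $n$.

Condition the posterior on all other sites. The law of the pair $I$ is then its law at $t=0$, tilted by a quadratic form of norm $O(t)$ and by a linear form. The coefficient vector $H$ of the linear form consists of $2\lambda\sum_{j\notin I}A_{ij}a_j$ for $i\in I$, and the analogous sums for $B$.

Multiply the exponent of the tilt by $s\in[0,1]$. Each resulting law is $\frac12$-strongly log-concave in bounded dimension, with mean $O(1+|H|)$. The derivative in $s$ of the mean of $\phi$ is its covariance with the exponent. This is $O\big((t+|H|)(1+|H|)^{O(1)}\big)$.

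Finally, replace the posterior sample by the true latents, as in Step 3. Given $(A,B)$, the vector $H$ is then centered Gaussian with covariance $O(t^2)$. Jensen's inequality proves (13).

Both $\Sigma_j$ and $\partial_i\Theta_i$ are fixed polynomials in posterior moments of at most two sites. By (13), they are within $O(t)$ in $L^2$ of their values at $t=0$.

At $t=0$, the matrix $\Sigma_j$ is a bounded function of the labels at site $j$. Given the latents, these functions are independent across sites, and their means are Lipschitz in $(g_j^*,a_j^*,b_j^*)$. Under $\mathbb P$, the matrices $J_A^{1/2}a^*$ and $J_B^{1/2}b^*$ are independent standard Gaussian, and lie within $O(t\sqrt n)$ of $a^*$ and $b^*$ in $L^2$. Hence
$$\Sigma_+/n=\bar\Sigma+O(t+n^{-1/2})\qquad\text{in }L^2 .$$

At $t=0$, sites $i$ and $n$ are independent, so
$$\partial_i\Theta_i=\sum_{k=1}^{d'}\operatorname{Cov}_0(\varphi,a_{nk})\,\langle\bar a_{ik}\,\bar a_i\bar b_i^\top\rangle_0 .$$
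Its inner product with $\bar\Sigma$ is
$$\nu_i=\operatorname{Cov}_0\big(\varphi,\ \xi(y^{(i)})\cdot a_n\big),$$
where $y^{(i)}$ is the label vector at site $i$. By (12),
$$\partial_iG_i=n\nu_i+O(nt+\sqrt n)\qquad\text{in }L^1 .$$

*Step 5: conclusion.* Choose $\eta_i=\operatorname{sign}(\nu_i)$. The latents at two sites have bounded second moments, so each label configuration there has probability bounded below, uniformly in $t$ and $n$. Lemma 2 thus bounds $\mathbb E|\nu_i|$ below by a positive constant.

Under $\mathbb P'$, the entry $\Xi_{ni}$ is independent of the labels. For a small constant $t$ and large $n$, (11) therefore gives $\mathbb E[s_iG_i]=\Omega(\lambda n)$ for every $i<n$. By (10),
$$\mathbb E[pT]\ge\Omega(\lambda^3n^2)-O(\lambda^2n\sqrt{\log n})=\Omega(t^3\sqrt n)-O(\sqrt{\log n}).\qquad∎$$

### C.6 A communication bound

**Lemma 5.** *Two players hold independent standard Gaussian vectors $X$ and $Y$. Let $T=X^\top MY$ with $\|M\|\le1$, and let $\Pi$ be the transcript of a deterministic $k$-bit protocol. Then*
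$$\mathbb E\big(\mathbb E[T\mid\Pi]\big)^2\le4|M|\sqrt k .$$

*Proof.* Each event $\{\Pi=\pi\}$ is a product set. Conditional on it, $X$ and $Y$ are independent, with covariances $\Sigma$ and $\Sigma'$. Their KL divergences $\delta,\delta'$ from the standard Gaussian sum to $\log(1/\mathbb P(\pi))$.

Let $s_j^2$ be the eigenvalues of $\Sigma$. Since the Gaussian maximizes entropy for a given covariance,
$$2\delta\ge\sum_j(s_j^2-1-2\log s_j)\ge\sum_j(s_j-1)^2 .$$
So $D=\min(\Sigma^{1/2},I)$, defined spectrally, satisfies $|I-D|\le\sqrt{2\delta}$. Define $D'$ likewise. Then
$$|M-DMD'|\le\sqrt{2\delta}+\sqrt{2\delta'}\le2\sqrt{\delta+\delta'},$$
and
$$\operatorname{Var}(T\mid\pi)\ge\operatorname{tr}(\Sigma M\Sigma'M^\top)\ge|DMD'|^2\ge|M|^2-4|M|\sqrt{\delta+\delta'} .$$
Average over $\pi$. The claim follows because $\operatorname{Var}(T)=|M|^2$ and the entropy of $\Pi$ is at most $k$. ∎

### C.7 Completing the proof

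Fix an attention model of cache size $m$, and condition on $\mathcal F$. Give $X$ to one player and $Y$ to the other, so that they know $A$ and $B$ respectively.

For an A-token and a B-token, the coordinatewise product of the covariates does not depend on $A$ or $B$. Neither does the kernel value. Each player can therefore simulate their own tokens from the published strings. Tokens outside the query's copy can be simulated by both players.

The players exchange the $2rnm$ bits published within the copy. The first player then sends $\hat q$, which is $q(c_*)$ rounded to within $1/n$. The transcript $\Pi$ has $O(nm)$ bits.

Given $\mathcal F$, the variable $T$ is a bilinear form in $(X,Y)$ with operator norm at most $1$ and Frobenius norm at most $n$. In particular, $\mathbb E[T\mid\mathcal F]=0$ and $\|T\|_{L^2}\le n$. Therefore
$$\mathbb E[pT]=\mathbb E\big[(p-\mathbb E[p\mid\mathcal F,\Pi])\,T\big]+\mathbb E\big[(p-\mathbb E[p\mid\mathcal F])\,\mathbb E[T\mid\mathcal F,\Pi]\big].$$

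Apply Lemma 4 on the left. On the right, apply Cauchy–Schwarz to both terms, using Lemmas 3 and 5 for the second. This gives
$$\gamma_3\sqrt n\le n\,\|p-\hat q\|_{L^2}+O\big((nm)^{1/4}\big).$$

Take $n$ to be a sufficiently large constant multiple of $m$. Then $\|p-\hat q\|_{L^2}\ge\gamma_3/(2\sqrt n)$. Removing the rounding and returning to $\mathbb P$ gives
$$\mathbb E\big(q(c_*)-p^*(c_*)\big)^2=\Omega(1/m).$$
Averaging over the ordering and the data outside the copy loses at most a factor of two. ∎

## D. Proofs of the Propositions

### D.1 Proof of Proposition 4

We may assume $\Lambda\le N+1$. Let $D=\operatorname{diag}(1,\dots,1,0)$ and $\theta=\Lambda/(1+\Lambda)$. Starting from zero, iterate
$$F\leftarrow\theta\big(F+\Lambda^{-1}KD(y-F)\big).$$
In the coordinates $F=K^{1/2}u$, this is a $\theta$-contraction. Its fixed point $u^*$ minimizes $|u|^2+|D(y-K^{1/2}u)|^2$, so it is the posterior mean. It is linear in $y$ and satisfies $|u^*|\le|Dy|$.

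Clip the labels to $[-Q,Q]$, obtaining $y'$, and round each published residual to within $1/Q$. After $L$ steps,
$$|u-u^*|\le\theta^L|Dy|+\sqrt{\Lambda N}/Q+|D(y-y')| .$$
The excess squared loss is at most $\mathbb E|u-u^*|^2$, because $K_{N+1,N+1}\le1$.

Take $Q$ to be a large fixed power of $N/\varepsilon$, and $L=\lceil(1+\Lambda)\log Q\rceil$. The excess loss is then at most $\varepsilon$. All residuals are bounded by a polynomial in $Q$, so each takes $O(\log Q)$ bits. ∎

### D.2 Proof of Proposition 5

We use the standard pair of graphs that color refinement cannot distinguish. Let $G$ be a hexagon or two disjoint triangles, each with probability $1/2$. Take one token per vertex and a seventh *hub* token.

The Gram matrix has diagonal $v$, entries $vt$ on the edges of $G$, entries $v\tau$ between the hub and each vertex, and zeros elsewhere. For $v\le1/2$ and small $t,\tau$, it is positive definite with norm at most $1$. Realize it by vectors in $\mathbb R^7$, apply a uniformly random orthogonal map and permutation, and use the linear kernel.

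Under either graph, there is positive probability that the query is the hub and all six labels are positive. On this event, induction over the layers shows that the six vertex tokens of an isotropic model share one state. That state, and the state of the hub, do not depend on $G$. By Pinsker's inequality, it suffices to show that $p^*$ does depend on $G$.

Let $\sigma$ be the logistic function, and let
$$Z_G(\mu,t)=\mathbb E\prod_{i=1}^6\sigma(f_i+\mu).$$
At $\tau=0$, we have $p^*(+)=1/2$. Gaussian integration by parts gives
$$\partial_\tau p^*(+)\big|_{\tau=0}=v\,\mathbb E[\sigma'(f_{\rm hub})]\;\partial_\mu\log Z_G(0,t).\tag{14}$$

Let $s(\mu)=\mathbb E\,\sigma(\mu+\sqrt v\,\zeta)$ with $\zeta\sim\mathcal N(0,1)$, and put $s_k=s^{(k)}/s$. The coefficient of $t^k$ in the Taylor expansion of $Z_G$ is
$$\frac{v^k}{k!}\Big(\sum_{ij\in G}\partial_{\mu_i}\partial_{\mu_j}\Big)^k\prod_is(\mu_i),\qquad\text{evaluated at }\mu_i=\mu .$$

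Both graphs have six edges, six adjacent pairs of edges and nine disjoint pairs. Through order three, the expansions can therefore differ only in the terms from three distinct edges. After division by $s^6$, these terms sum to

- $2s_2^3+18s_1^4s_2$ for the triangles;
- $6s_1^2s_2^2+12s_1^4s_2+2s_1^6$ for the hexagon.

Their difference is $2(s_2-s_1^2)^3$. Hence
$$\log Z_{\rm triangles}-\log Z_{\rm hexagon}=2v^3t^3\big((\log s)''(\mu)\big)^3+O(t^4),$$
and the expansion may be differentiated in $\mu$. So (14) differs between the graphs for small $t>0$, provided that $(\log s)''(0)\,(\log s)'''(0)\ne0$.

As $v\to\infty$, the function $\mu\mapsto s(\sqrt v\mu)$ and its derivatives converge to those of the normal distribution function. The second and third derivatives at zero of the logarithm of that function are $-2/\pi$ and $\sqrt{2/\pi}\,(4/\pi-1)$. The product is thus nonzero for large $v$. It is analytic in $v>0$, so it is also nonzero for some $v\le1/2$.

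Fix this $v$, then a small $t$, then a small $\tau$. The two Bayes predictions differ. ∎
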